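# On the Value of a Side-Information Graph in Pairwise Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner must cluster $n$ items from $m$ random pairs labeled "similar" or "dissimilar". It is also given a graph in which the hidden clustering has a small cut. The known bounds on the misclassification error depend on the graph only through the size of this cut, and they can be polynomially far apart. We determine the minimax error on every graph and at every level of label noise, up to logarithmic factors in the error and the sample size and an additive term of parametric order. The answer depends on the graph only through the number of vertices that a cut of the given size can leave in small components. For polylogarithmically many clusters this rate is attained in near-linear time. For $k$ clusters our efficient algorithm needs about $k$ times more pairs than is statistically necessary. Under a planted clique hypothesis this factor cannot be avoided, even when the graph is a tree and no label is noisy.

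## 1 Introduction

Pairwise clustering asks for a partition of $n$ items, given information about which pairs belong together. Pasteris, Vitale, Gentile and Herbster [1] posed it as a prediction problem. The learner sees $m$ uniformly random pairs, labeled by a hidden clustering with $k$ clusters. It also sees a *side-information* graph $G$, in which the edges between clusters have total weight at most $b$. Its loss is the number of misclassified items.

How much does a given graph help? Put $\rho=n^2/m$ and weight the edges by effective resistance. In the worst case over cluster sizes, the algorithms of [1] have error $\tilde O(\min\{k\rho,\sqrt{kb\rho}\})$, and the lower bound there is $\Omega(\min\{k\rho,b\})$. For a square grid with $k=3$, $b=\sqrt n$ and $m=n$, these bounds are about $n^{3/4}$ and $n^{1/2}$. No formula in $n,m,b,k$ alone can close the gap. With these same parameters, we will see that the true exponent is $3/4$ on a path, $2/3$ on the grid, and $1/2$ on an expander.

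We identify the property of $G$ that decides the matter. Let $\nu(s,b)$ be the largest number of vertices that can be left in components of size at most $s$ by deleting edges of total weight at most $b$. Our main result is that for every weighted graph and every $k\ge3$, the minimax error is

$$
\Lambda(b,k,\rho)=\max_{s\in\mathbb N,\ 1\le s\le\sqrt\rho}\ \min\Big\{\nu(s,b),\ \frac{k\rho}{s}\Big\}, \tag{1}
$$

up to an additive $O(\sqrt\rho)$, a factor $O(\log n)$ in the error, and a factor $O(\log n)$ in $\rho$. If labels are flipped with probability $(1-\gamma)/2$, the same formula holds with $\rho=n^2/(\gamma^2m)$.

We then ask what can be done efficiently. We give an algorithm that runs in time $\tilde O(|E|+km+k^2n)$, does not know $b$, and attains (1) on every graph with $k^2$ in place of $k$. The graph-based method of [1] takes time $O(mn^3)$ and assumes noise-free labels. Under a planted clique hypothesis, no polynomial-time algorithm can replace $k^2$ by $k^{2-\delta}$, and this is so even for noise-free labels. Without side information, noise-free labels are handled nearly optimally by union-find [1]. The gap between statistics and computation is therefore created by the graph.

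Section 2 fixes notation and the learning model. Section 3 presents the algorithms and the two lower bounds, and Section 4 concludes. All proofs are in the appendix.

### Related work

The closest work is [1], which builds on online similarity prediction [3]. A later paper by the same authors [2] gives tight online and batch bounds when the clusters are constrained only in size. Our statistical lower bound develops the construction in [1], using whole fragments of the graph where that construction uses single vertices.

Other models of clustering with side information appear in [5, 7]. Estimation on graphs from observations at the vertices is studied in [8, 9]. For noisy pairs and no side information, gaps between efficient and optimal procedures are familiar [4, 6]. The quantity $\nu$ is an edge version of the fragmentability of [10].

We use several existing techniques. Graphs are replaced by trees as in [11, 12]. Our random contraction of a tree is related to that of Goranci and Räcke [13], although our terminals are not given in advance and our guarantee is different. Testing against a nearly pure seed set [4], low-rank projection [14] and peeling off large clusters [15] are standard. Our hardness reduction borrows the padding by extra cliques from [17], the resampling kernel from [16], and the treatment of diagonal entries from [18]. Its new step is to realize a noisy block model by noise-free labels.

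## 2 Preliminaries and Notation

Let $V=\{1,\dots,n\}$ with $n\ge2$. A *clustering* $\mathcal D=\{D_1,\dots,D_k\}$ is a partition of $V$, and we call the index $i$ the *class* of the items in $D_i$. We set $y_{u,v}=1$ if $u$ and $v$ have the same class, and $y_{u,v}=0$ otherwise. After padding two clusterings with empty sets to equal length, their misclassification distance is

$$
\operatorname{ER}(\mathcal C,\mathcal D)=\min_f\sum_{D\in\mathcal D}|D\setminus f(D)|,
$$

where $f$ ranges over bijections from $\mathcal D$ to $\mathcal C$. The letters $c$ and $C$, used as numbers, denote positive absolute constants. The notation $\tilde O$ hides powers of $\log n$.

The side-information graph $G=(V,E,w)$ is connected and has positive edge weights. We write $\partial A$ for the set of edges leaving $A\subseteq V$, and $\Phi(\mathcal D)$ for the total weight of the edges between clusters. Unit weights give the ordinary cut-size. Effective resistances give the resistance-weighted cut-size of [1]. The *fragmentation profile* of $G$ is

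$$
\nu(s,b)=\max_{F\subseteq E,\ w(F)\le b}\big|\{v:\text{the component of $v$ in $G-F$ has at most $s$ vertices}\}\big|.
$$

The function $\Lambda$ is defined by (1). It is nondecreasing in each argument.

Let $T$ be a tree with positive edge capacities whose nodes include $V$. Let $\lambda_T(A)$ be the least capacity of a set of edges separating $A$ from $V\setminus A$ in $T$. A random such tree has *quality* $\alpha$ if, for all $A\subseteq V$,

$$
w(\partial A)\le\lambda_T(A)\ \text{ always},\qquad \mathbb E\,\lambda_T(A)\le\alpha\,w(\partial A).
$$

We use three facts.

- If $G$ is a tree, then $T=G$ has quality $1$.
- Every graph has a random tree of quality $O(\log n)$ [11].
- For polynomially bounded weights, an $\tilde O(|E|)$-time algorithm returns with high probability a tree of quality $O(\log^2n\log\log n)$ [12].

For the last fact it suffices to know the weights within a constant factor. For effective resistances this also takes near-linear time [20].

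### 2.1 Learning setting

Let $\mathcal F(b,k)$, with $b>0$, be the set of clusterings with at most $k$ clusters and $\Phi(\mathcal D)\le b$. The learner knows $G$ and a noise parameter $\gamma\in(0,1]$. It receives $m$ independent examples $(u,v,z)$. The pair $(u,v)$ is uniform in $V^2$, and $z$ is $y_{u,v}$ flipped with probability $(1-\gamma)/2$. The setting of [1] is $\gamma=1$. We put

$$
\rho=\frac{n^2}{\gamma^2m}
$$

and assume $\rho\ge1$. The *minimax error of $G$* is

$$
R_G(b,k,m)=\inf_{\text{learners}}\ \max_{\mathcal D\in\mathcal F(b,k)}\mathbb E\operatorname{ER}(\mathcal C,\mathcal D),
$$

where $\mathcal C$ is the learner's output.

## 3 Algorithms and Analysis

Our building block uses no labels. Given a scale $s\le n$, it partitions $V$ into blocks of about $s$ items, so that any fixed clustering with a small cut is nearly constant on the blocks.

Root the tree $T$. Let $e_x$ be the edge from node $x$ to its parent and $c_x$ its capacity, with $c_x=0$ at the root.

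> **Algorithm 1. The Tree Blocking Algorithm (TBA)**
>
> **Input:** tree $T$; scale $s$.
>
> 1. Visit the nodes from the leaves upward. At node $x$, with $y$ ranging over its children, set
> $$Q_x=(\{x\}\cap V)\cup\bigcup_{y\text{ open}}Q_y,\qquad \kappa_x=\sum_{y\text{ open}}\kappa_y+\sum_{y\text{ closed}}c_y.$$
> Node $x$ is a *terminal* if $|Q_x|\ge s$. It is a *sender* if $|Q_x|<s$ and $\kappa_x>2c_x$. Terminals and senders are *closed*, and all other nodes are *open*.
> 2. The *successors* of $x$ are the closed proper descendants $y$ with only open nodes strictly between $x$ and $y$. Their capacities $c_y$ sum to $\kappa_x$. Each sender $x$ independently points to one successor $y$, chosen with probability $c_y/\kappa_x$.
> 3. For each terminal, merge its set with the sets $Q_x$ of all senders whose pointers lead to it. Split each merged set arbitrarily into blocks with sizes in $[s,2s)$.
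>
> **Output:** the collection $\mathcal B_s$ of blocks.

The root is closed, because either its value of $\kappa$ is positive or its set is all of $V$. Hence $\mathcal B_s$ is a partition of $V$. The running time is linear in the size of $T$.

For nonempty $A\subseteq V$ let $\pi_A(i)=|A\cap D_i|/|A|$. A block $B$ is *good, of class $i$*, if $\pi_B(i)\ge0.99$. An item is *regular at scale $s$* if its block in $\mathcal B_s$ is good and has the item's class. Let $\eta_s$ be the number of items that are not regular at scale $s$.

**Theorem 1.** *If $T$ has quality $\alpha$ and $\Phi(\mathcal D)\le b$, then*
$$\mathbb E\,\eta_s\le C\alpha\,\big(\nu(s-1,b)+s\big).$$

The proof shows that the items TBA sends across the cut can themselves be fragmented at small cost. The mistakes of the algorithm thus certify that the profile is large.

### 3.1 Learning to Cluster

For nonempty $A,B\subseteq V$, the fraction of similar pairs in $A\times B$ is $\sigma(A,B)=\langle\pi_A,\pi_B\rangle$. A batch of $m'$ examples gives the unbiased estimate

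$$
\hat\sigma(A,B)=\frac{n^2}{m'|A||B|}\sum_{(u,v,z):\ u\in A,\ v\in B}\frac{z-(1-\gamma)/2}{\gamma}.
$$

Our learner runs for $r$ rounds and splits the sample into $2r$ batches of size $m'=\lfloor m/2r\rfloor$. Put $\rho'=n^2/(\gamma^2m')$. Let $\tau$ be the least power of $4$ above $C_0\rho'\ln n$, where $C_0$ is a large absolute constant. We assume $m'\ge1$ and $\tau\le n^2$, since otherwise the bounds below exceed $n$. A set is *$s$-large* if it is a union of blocks of $\mathcal B_s$ and has at least $\tau/s$ items.

> **Algorithm 2. The Multi-Scale Clustering Algorithm (MSCA)**
>
> **Input:** tree $T$; sample; rounds $r$; scales $\Sigma\subseteq\{1,2,4,\dots,\sqrt\tau\}$; a proposal rule.
>
> 1. Compute $\mathcal B_s$ by TBA for each $s\in\Sigma$. A block is *active* until it receives a color.
> 2. In each round, take two fresh batches.
>    - (a) Using the first batch, propose a list of $s$-large *candidates* for each $s\in\Sigma$.
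>    - (b) Compute $\hat\sigma$ from the second batch. *Accept* the candidates $U$ with $\hat\sigma(U,U)\ge0.85$, and process them one at a time. If $\hat\sigma(U,U')\ge1/2$ for the representative $U'$ of an existing color, give $U$ that color. Otherwise make $U$ the representative of a new color. Then give the color of $U$ to every active block $B$ of its scale with $\hat\sigma(B,U)\ge1/2$.
> 3. Give each item the color of its block at the smallest scale where that block is colored.
>
> **Output:** the color classes, and one more cluster for the uncolored items.

We use two proposal rules.

*Exhaustive rule.* Propose a maximal family of $s$-large sets in which $\hat\sigma(U,U)\ge0.97$ for every member, and $\hat\sigma(U,U')<1/2$ for every ordered pair of distinct members.

*Spectral rule.* Form the matrix $\hat M=(\hat\sigma(B,B'))$ on the active blocks of scale $s$. Compute a matrix $\tilde M$ of rank at most $2k$ such that the operator norm $\|\tilde M-\hat M\|$ is at most twice the $(k+1)$-st singular value of $\hat M$. Draw $\lceil Ck\ln n\rceil$ active blocks uniformly at random. For each drawn block $B$, form

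$$
U_B=\bigcup\{B':\tilde M_{BB'}\ge0.97\},
$$

and propose each of $B$ and $U_B$ that is $s$-large.

**Theorem 2.** *For every $G$, $b$, $k$ and $m$, with $\bar\rho=C\rho\log n$,*
$$R_G(b,k,m)\le C\alpha\,\big(\Lambda(b,k,\bar\rho)+\sqrt{\bar\rho}\big),$$
*where $\alpha=O(\log n)$ in general and $\alpha=1$ on trees. The bound is attained by MSCA with the exhaustive rule, one round, and one suitable scale.*

**Theorem 3.** *Let $G$ have polynomially bounded weights, and let $\bar\rho=C\rho\log^2n$. Run MSCA with the tree of [12], the spectral rule, all scales, and $r=\lceil16\ln n\rceil+1$. It takes $\tilde O(|E|+km+k^2n)$ arithmetic operations. For every $b>0$ and every $\mathcal D\in\mathcal F(b,k)$,*
$$\mathbb E\operatorname{ER}(\mathcal C,\mathcal D)\le C\log^4n\,\big(\Lambda(b,k^2,\bar\rho)+\sqrt{\bar\rho}\big).$$

Since $\Lambda(b,k^2,\rho)\le\Lambda(b,k,k\rho)$, efficiency costs at most a factor $\tilde O(k)$ in the number of pairs. The next result shows that Theorem 2 is tight on each individual graph.

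**Theorem 4.** *For every $G$, $b$, $m$ and every $k\ge3$,*
$$R_G(b,k,m)\ge c\,\big(\Lambda(b,k,\rho)-4\sqrt\rho\big).$$

The additive term corresponds to a fraction $O(1/(\gamma\sqrt m))$ of the items, and a term of this order is needed. Take unit weights, $b=1$, and two cliques of sizes $\lfloor\sqrt\rho\rfloor\ge3$ and $n-\lfloor\sqrt\rho\rfloor$ joined by one edge. Then $\Lambda=\lfloor\sqrt\rho\rfloor$ for large $n$, yet only two clusterings are feasible and they are easy to tell apart.

We now compare these results with [1]. With resistance weights, every graph satisfies

$$
\min\{n,\lfloor b/2\rfloor\}\le\nu(s,b)\le s(b+1)\qquad(s\ge1). \tag{2}
$$

Hence $\min\{n,\lfloor b/2\rfloor,k\rho\}\le\Lambda\le\min\{k\rho,\sqrt{(b+1)k\rho}\}$. The lower and upper bounds of [1] thus correspond to the two extreme profiles. For the following graphs, with $\rho\le n^2/4$, the quantity $\Lambda+\sqrt\rho$ has order $\sqrt\rho+\min\{n,k\rho,X\}$.

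| Graph | $X$ |
|---|---|
| path | $\min\{b\sqrt\rho,\ \sqrt{bk\rho}\}$ |
| cubic grid of fixed dimension $d$ | $\min\{b\rho^{1/(2d)},\ (b^dk\rho)^{1/(d+1)}\}$ |
| bounded-degree expander | $b$ |

### 3.2 The Price of Efficiency

For a function $q=q(N)$, let $\mathrm{PC}(q)$ be the following planted clique hypothesis. For every constant $\beta>0$, no randomized polynomial-time test distinguishes $G(N,q)$ from $G(N,q)$ with a clique planted on $\lfloor N^{1/2-\beta}\rfloor$ random vertices, with error probabilities summing to at most $1/2$ for all large $N$. The hypothesis is assumed for all constant $q\le1/2$ in [16]. A version with $q=2^{-\log^{0.99}N}$ is used in [19].

**Theorem 5.** *Fix $\delta\in(0,1)$ and put $J=\lceil16/\delta\rceil$. Let $q=N^{-o(1)}$ be efficiently computable, with $\varepsilon:=q^{1/(2J)}\le10^{-3}$ for large $N$. There is a sequence of unweighted trees $G$ on $n=N^{5+o(1)}$ vertices, with parameters $b$, $m_0$ and $k=n^{\Theta(1)}$, such that the following hold for noise-free labels.*

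1. *$R_G(b,k,m_0)\le C\varepsilon n$.*
2. *Under $\mathrm{PC}(q)$, no polynomial-time learner given $\lfloor k^{1-\delta}m_0\rfloor$ pairs has expected error at most $n/1000$ on all of $\mathcal F(b,k)$ for all large $N$.*

Every edge of a tree has resistance $1$, so this is exactly the setting of [1]. For $q=2^{-\log^{0.99}N}$, the value $\varepsilon$ is eventually smaller than any inverse power of $\log n$. Inequality (6) in the appendix then shows that no polynomial-time learner satisfies the error bound of Theorem 3 with $k^{2-\delta}$ in place of $k^2$, whatever the logarithmic factors.

The idea is as follows. When the sample is sparse, the learner has to pool labels over blocks. The cut budget lets an adversary move a small random part of every block into one common cluster. Pairs inside that cluster are labeled correctly, but at the level of blocks they act as noise.

## 4 Conclusions and Ongoing Research

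Up to the logarithmic and additive terms above, the statistical value of a side-information graph is given by its fragmentation profile, with or without label noise. This value can be realized in near-linear time when there are few clusters. With many clusters, a factor of about $k$ in the sample size suffices for polynomial time and, conditionally, is needed on some trees.

That factor is not needed on every graph: on a path with noise-free labels, the polynomial-time bound of [1] is already $\tilde O(\sqrt{kb\rho})$. It remains open to determine the best polynomial-time error graph by graph. It is also open which of the logarithmic factors between Theorems 2 and 4 can be removed.

## A Proofs

### A.1 Proof of Theorem 1

We first show that the profile grows at most linearly in the budget, up to one fragment.

**Lemma 6.** *For $s\ge0$, $b>0$ and $z\ge0$, we have $\nu(s,z)\le(1+2z/b)(\nu(s,b)+s)$.*

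*Proof.* Let $P_1,P_2,\dots$ be the components counted by $\nu(s,z)$, in increasing order of $w(\partial P_j)/|P_j|$. Their boundary weights sum to at most $2z$. If they sum to at most $b$, then $\nu(s,z)\le\nu(s,b)$.

Otherwise, take the shortest prefix whose boundary weights sum to more than $b$. Deleting the boundaries of all its members but the last costs at most $b$, so the prefix has at most $\nu(s,b)+s$ items. By the ordering, it has at least a fraction $b/(2z)$ of all $\nu(s,z)$ items. ∎

Fix $T$. For a sender $x$, let $\Gamma_x$ be the random downward path from $x$ to the terminal reached by following pointers. Define the *load*

$$
\ell(y)=\sum_{x\text{ sender}}\kappa_x\Pr[e_y\in\Gamma_x],
$$

with $\ell=0$ at the root.

**Lemma 7.** *Every closed node $y$ has $\ell(y)\le2c_y$, and every open node has $\ell(y)\le4c_y$.*

*Proof.* For closed nodes we use induction from the root. Let $y$ be a successor of the closed node $x$. If $x$ is a terminal, then $\ell(y)=0$. Suppose $x$ is a sender. A path uses $e_y$ exactly when it starts at $x$ or uses $e_x$, and $x$ points to $y$. The choice made by $x$ is independent of the choices above it. Hence

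$$
\ell(y)=(\kappa_x+\ell(x))\frac{c_y}{\kappa_x}\le(\kappa_x+2c_x)\frac{c_y}{\kappa_x}\le2c_y.
$$

If $y$ is open, every path that uses $e_y$ also uses $e_{y'}$ for some successor $y'$ of $y$. So $\ell(y)\le2\kappa_y\le4c_y$. ∎

*Proof of Theorem 1.* For each cluster $D_i$, take an edge set of $T$ of capacity $\lambda_T(D_i)$ that separates it from the other items. Let $F$ be the union of these sets and $\operatorname{cap}(F)$ its capacity. Items in the same component of $T-F$ have the same class, and

$$
\mathbb E\operatorname{cap}(F)\le\alpha\sum_iw(\partial D_i)\le2\alpha b.
$$

Each item $v$ lies in $Q_x$ for exactly one closed node $x$. Its *route* goes up from $v$ to $x$ and then, if $x$ is a sender, down $\Gamma_x$. Call $v$ *lost* if its route meets $F$.

In any block, the items that are not lost are connected in $T-F$ to the same terminal, so they have the same class. A block that is not good therefore has more than $1/100$ of its items lost. A good block has no more irregular items than lost ones. Thus $\eta_s$ is at most $100$ times the number of lost items.

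Mark $Q_y$ for every open $y$ with $e_y\in F$. Also mark $Q_x$ for every sender $x$ whose path meets $F$. The marked sets cover the lost items, and each has at most $s-1$ items. Let $Z$ be the sum of their boundary weights in $G$. Deleting all these boundaries from $G$ shows that there are at most $\nu(s-1,Z)$ lost items.

In $T$, the set $Q_x$ is separated from the other items by $e_x$ together with the parent edges of the successors of $x$. So $w(\partial Q_x)\le c_x+\kappa_x$. This is at most $3c_x$ for an open node and at most $\frac32\kappa_x$ for a sender. By Lemma 7,

$$
\mathbb E[Z\mid T]\le3\operatorname{cap}(F)+\tfrac32\sum_{e_y\in F}\ell(y)\le9\operatorname{cap}(F).
$$

Hence $\mathbb EZ\le18\alpha b$. Lemma 6 gives $\mathbb E\eta_s\le100(1+36\alpha)(\nu(s-1,b)+s)$. ∎

### A.2 Proof of Theorem 2

The estimate $\hat\sigma(A,B)$ is the average of $m'$ independent variables. Each has absolute value at most $n^2/(\gamma|A||B|)$ and second moment at most $n^2/(\gamma^2|A||B|)$. For fixed sets with $|A||B|\ge\tau$ and for $C_0$ large, Bernstein's inequality gives

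$$
\Pr\big[|\hat\sigma(A,B)-\sigma(A,B)|>0.01\big]\le2e^{-c|A||B|/\rho'}\le n^{-20|A||B|/\tau}. \tag{3}
$$

An $s$-large set has at least $\max\{s,\tau/s\}\ge\sqrt\tau$ items. So every pair of sets tested in step 2(b) satisfies $|A||B|\ge\tau$. The blocks, the candidates and the earlier representatives are all determined before the second batch is read. Provided each list has $O(n)$ distinct candidates, a union bound shows that all estimates in step 2(b) are within $0.01$, except with probability $O(n^{-10})$. We then call the run *accurate*. Events of probability $O(1/n)$ add $O(1)$ to the expected error, and we discard them below.

Call a set $U$ *$i$-pure* if $\pi_U(i)\ge0.8$. Let $a_s$ be the number of items in the blocks of $\mathcal B_s$ that are still active at the end.

**Lemma 8.** *In an accurate run:*

1. *Every candidate with $\sigma(U,U)\ge0.86$ is accepted.*
2. *After an accepted $i$-pure candidate is processed, no good block of class $i$ at its scale is active.*
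3. *For every $s\in\Sigma$, we have $\operatorname{ER}(\mathcal C,\mathcal D)\le a_s+\sum_{s'\in\Sigma,\ s'\le s}\eta_{s'}$.*

*Proof.* Part 1 is immediate. An accepted candidate has $\max_i\pi_U(i)\ge\sigma(U,U)\ge0.84$, so it is pure. Good blocks are also pure.

Two pure sets of the same class have $\sigma\ge0.64$, and two of different classes have $\sigma\le0.4$. So every comparison of pure sets against the threshold $1/2$ decides correctly whether their classes agree. This proves part 2. It also shows that the colors correspond to distinct classes, and that a good block can only receive the color of its class.

Match each color with its class. An item is then classified correctly if its block at scale $s$ is colored and it is regular at all scales in $\Sigma$ up to $s$. This proves part 3. ∎

**Lemma 9.** *For every $K>0$ there is $s\in\{1,2,4,\dots,\sqrt\tau\}$ such that*
$$\nu(s-1,b)+\mathbf 1[s<\sqrt\tau]\,\frac{K\tau}{s}\le3\Lambda(b,K,\tau).$$

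*Proof.* Write $\Lambda=\Lambda(b,K,\tau)$. Take the largest scale with $\nu(s-1,b)\le\Lambda$, which exists because $\nu(0,b)=0$. If $s<\sqrt\tau$, then $2s\le\sqrt\tau$ and $\nu(2s,b)>\Lambda$. The definition of $\Lambda$ then forces $K\tau/(2s)\le\Lambda$. ∎

*Proof of Theorem 2.* Use the single scale $s$ given by Lemma 9 with $K=k$.

Consider ordered pairs of $s$-large sets in which the greater number of blocks is $j$. There are at most $n^{2j}$ such pairs, and each has $|U||U'|\ge js\cdot\tau/s=j\tau$. By (3) and a sum over $j$, with probability $1-O(n^{-18})$ the first batch estimates $\sigma$ within $0.01$ on all pairs of $s$-large sets. The proposed sets then have $\sigma(U,U)\ge0.96$ and are pure with distinct classes. There are at most $k$ of them, and in an accurate run all are accepted.

Suppose the union $W$ of the good blocks of class $i$ is $s$-large. Then the first batch gives $\hat\sigma(W,W)\ge0.99^2-0.01\ge0.97$. By maximality, some proposed set is $i$-pure, and Lemma 8 shows that all blocks of $W$ get colored.

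If $W$ is not $s$-large, it has fewer than $\tau/s$ items. When $s=\sqrt\tau$ it must then be empty. Therefore

$$
a_s\le\eta_s+\mathbf 1[s<\sqrt\tau]\,k\tau/s.
$$

Lemma 8, Theorem 1 and Lemma 9 bound the expected error by $C\alpha(\Lambda(b,k,\tau)+\sqrt\tau)$. Finally, $\tau\le C\rho\log n$. ∎

### A.3 Proof of Theorem 3

Fix a scale $s$ and a round, and let $N$ be the number of active blocks at its start. Call the round *favorable* if $N>0$, at least half of the active blocks are good, and either $s=\sqrt\tau$ or $N\ge5k^2\tau/s^2$.

Call an active good block of class $i$ *useful* if drawing it would cause the spectral rule to propose a set $U$ with $\pi_U(i)\ge0.94$. Such a set has $\sigma(U,U)\ge0.88$.

**Lemma 10.** *Conditionally on the past, a favorable round has at least $N/8$ useful blocks with probability at least $1-n^{-10}$.*

*Proof.* If $s=\sqrt\tau$, every block is $s$-large, so every active good block is useful. Assume now that $N\ge5k^2\tau/s^2$.

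The matrix $M=(\sigma(B,B'))$ is the Gram matrix of vectors in $\mathbb R^k$, so it has rank at most $k$. Each example contributes to at most one entry of $\hat M$. The contribution has absolute value at most $\rho'/s^2$. For each fixed entry, the second moments of the contributions sum to at most $\rho'/s^2$.

Thus $\hat M-M$ is a sum of independent centered matrices of norm at most $H=2\rho'/s^2$, with matrix variance at most $v=N\rho'/s^2$. The matrix Bernstein inequality [21, Theorem 1.6] states that

$$
\Pr[\|\hat M-M\|\ge x]\le2N\exp\Big(-\frac{x^2}{2v+2Hx/3}\Big).
$$

Take $x=10^{-5}\sqrt{N\tau}/s$. Since $Ns^2\ge\tau$, both $x^2/v$ and $x/H$ are at least $c\tau/\rho'$. So the probability is at most $n^{-10}$ for $C_0$ large.

Outside this event, the $(k+1)$-st singular value of $\hat M$ is at most $x$, and hence $\|\tilde M-M\|\le3x$. This difference has rank at most $3k$, so

$$
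\|\tilde M-M\|_F^2\le27kx^2\le6\cdot10^{-10}\,N^2/k. \tag{4}
$$

Call an entry *wrong* if $\tilde M$ and $M$ differ there by more than $0.01$. By (4), at most $N^2/(32000k)$ entries are wrong. So at most $N/8$ rows have more than $N/(4000k)$ wrong entries.

Let $N_i$ be the number of active good blocks of class $i$. Classes with $N_i<N/(4k)$ account for at most $N/4$ good blocks. Hence at least $N/2-N/4-N/8=N/8$ active good blocks $B$ have a class $i$ with $N_i\ge N/(4k)$ and a row with at most $N_i/1000$ wrong entries. We show that each such $B$ is useful.

A good block $B'$ of class $i$ has $M_{BB'}\ge0.98$. So $U_B$ contains at least $0.999N_i$ of these blocks, and

$$
|U_B|\ge0.999\,sN_i\ge\tau/s.
$$

The blocks with wrong entries contribute at most $2sN_i/1000\le0.003|U_B|$ items. Every other block $B'$ in $U_B$ satisfies

$$
0.96\le M_{BB'}\le\pi_{B'}(i)+0.01.
$$

Thus $\pi_{U_B}(i)\ge0.95\cdot0.997\ge0.94$. ∎

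*Proof of Theorem 3.* Condition on the success of the tree construction. In a favorable round, the classes with at least $N/(16k)$ useful blocks together contain at least $N/16$ useful blocks. With probability $1-n^{-10}$, the rule draws a useful block from each of these classes. By Lemma 8, the number of active blocks then falls to at most $15N/16$.

Since $n(15/16)^{r-1}<1$, every scale has a round that is not favorable. If more than half of the active blocks in that round are not good, then $a_s\le2sN\le4\eta_s$. Otherwise either $N=0$, or $s<\sqrt\tau$ and $N<5k^2\tau/s^2$. In all cases,

$$
a_s\le4\eta_s+\mathbf 1[s<\sqrt\tau]\,10k^2\tau/s. \tag{5}
$$

Apply Lemma 8 at the scale given by Lemma 9 with $K=k^2$, and use (5). Summing Theorem 1 over the $O(\log n)$ scales up to $s$ bounds the expected error by $C\alpha\log n\,(\Lambda(b,k^2,\tau)+\sqrt\tau)$. Here $\alpha=O(\log^3n)$ and $\tau=O(\rho\log^2n)$.

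It remains to bound the running time. We may assume $k\ge2$. The matrix $\hat M$ has at most $m$ nonzero entries. If $N\le2k$, take $\tilde M=\hat M$. Otherwise, $O(\log n)$ steps of randomized subspace iteration with $2k$ Gaussian vectors give a valid $\tilde M$ in factored form with probability $1-n^{-10}$. This follows from [22, Theorems 9.2 and 10.6] and Markov's inequality. The cost is $\tilde O(km+k^2n)$, and each row of $\tilde M$ then costs $O(kn)$.

There are $\tilde O(k)$ candidates in total. For each candidate $U$, one pass over the batch gives, for every item, the sum of the centered labels between that item and $U$. All tests involving $U$ then take $O(kn)$ operations, since an accurate run has at most $k$ representatives. The algorithm may stop if it finds more. ∎

### A.4 Proof of Theorem 4

Let $s\le\sqrt\rho$ attain the maximum $\Lambda=\Lambda(b,k,\rho)$, and let $F$ attain $\nu(s,b)$. Call the components of $G-F$ with at most $s$ vertices *pieces*. Put $h=\lfloor(k-1)/2\rfloor\ge k/4$.

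**Groups.** Fill groups one at a time with whole pieces, closing a group as soon as it has at least $2\rho/s$ items. Stop after $h$ groups or when the pieces run out. Discard the last group if it has fewer than $2s$ items. Since $s\le\rho/s$, each remaining group $W$ satisfies $2s\le|W|\le3\rho/s$. The number of items in these groups is at least

$$
\min\{\nu(s,b),\,2h\rho/s\}-2s\ge\Lambda/2-2\sqrt\rho.
$$

**The random clustering.** Give each piece in a group an independent uniform sign. Split each group into two clusters by sign, and put all items outside the groups into one more cluster. There are at most $2h+1\le k$ clusters. Each is a union of components of $G-F$, so the clustering lies in $\mathcal F(b,k)$.

**Test pairs.** List each group $W$ piece by piece. For $j\le\lfloor|W|/2\rfloor$, pair position $j$ with position $j+\lceil|W|/2\rceil$. This gives at least $|W|/3$ disjoint pairs. The two items of a pair lie in different pieces, since their positions differ by at least $s$.

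If $\mathcal C$ and $\mathcal D$ disagree about whether a pair is similar, every bijection misclassifies one of its items. So $\operatorname{ER}(\mathcal C,\mathcal D)$ is at least the number of test pairs on which they disagree.

**One pair.** Fix a test pair $(u,v)$ in $W$, and let $P$ be the piece of $u$. Condition on all signs except that of $P$. Its two values give opposite values of $y_{u,v}$. The two clusterings differ on a fraction

$$
\theta=\frac{2|P||W\setminus P|}{n^2}\le\min\Big\{\frac12,\frac{6\rho}{n^2}\Big\}
$$

of all ordered pairs. The Hellinger affinity between the two laws of one example is

$$
1-\theta\big(1-\sqrt{1-\gamma^2}\big)\ge1-\theta\gamma^2\ge e^{-2\theta\gamma^2}.
$$

Since $m\theta\gamma^2\le6$, the affinity for the whole sample is at least $e^{-12}$. By Le Cam's inequality, a test between two equally likely laws of affinity $a$ errs with probability at least $a^2/4$. So any learner is wrong about $(u,v)$ with probability at least $e^{-24}/4$.

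Summing over the test pairs, the expected error under this prior is at least $\frac{e^{-24}}{24}(\Lambda-4\sqrt\rho)$. ∎

### A.5 Proof of Theorem 5

Put $\beta=\delta/8$, so that $J\ge2/\beta$. Define

$$
K=\lfloor N^{1/2-\beta}\rfloor,\qquad N'=\lceil2N/q\rceil,\qquad h=\Big\lceil\frac{N'}{\varepsilon K}\Big\rceil,\qquad L=hK+N'.
$$

The tree $G$ consists of $L$ stars, each with $t=L^4$ vertices, whose centers are joined in a path. Thus $n=L^5$. Set

$$
k=h+2,\qquad b=4\varepsilon n,\qquad m_0=\lceil kL\ln n/\varepsilon\rceil,\qquad m=\lfloor k^{1-\delta}m_0\rfloor.
$$

Then $L=N^{1+o(1)}$ and $k=N^{1/2+\beta+o(1)}$. Since $1+(2-\delta)(\frac12+\beta)<2-2\beta$, we have $m\le L^{2-\beta}$ for large $N$.

**Part 1.** Let $s\le t/2$. If the center of a star lies in a component of size at most $s$, then at least $t/2$ edges of that star were deleted. Any other star contributes only its detached leaves to the count. So $\nu(s,b)\le2b$, and for all $k'$ and $\bar\rho$,

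$$
\Lambda(b,k',\bar\rho)\le\max\{8\varepsilon n,\ 2k'\bar\rho/t\}. \tag{6}
$$

With $m_0$ pairs, Theorem 2 has $\alpha=1$ and $\bar\rho=O(\varepsilon n^2/(kL))$. Hence $\Lambda(b,k,\bar\rho)=O(\varepsilon n)$ and $\sqrt{\bar\rho}=o(\varepsilon n)$, which proves part 1.

**Part 2.** Suppose a polynomial-time learner has expected error at most $n/1000$ on $\mathcal F(b,k)$ from $m$ pairs. We turn it into a planted clique test.

*Step 1: a random clustering.* Assign *types* to the stars uniformly at random, so that $K$ stars have type $i$ for each $i\in\{1,\dots,h\}$, and $N'$ stars have type $\perp$. The $k$ classes are $0,*,1,\dots,h$. Write $\mathbf e_j$ for the point mass at class $j$, and let $\theta=(h+1)^{-1/2}=o(\varepsilon)$. Each item independently draws its class from the law attached to the type of its star:

$$
\mu_i=\varepsilon\mathbf e_0+(1-\varepsilon)\big((1-\theta)\mathbf e_i+\theta\mathbf e_*\big),\qquad
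\mu_\perp=\varepsilon\mathbf e_0+(1-\varepsilon)\frac{\mathbf e_*+\mathbf e_1+\dots+\mathbf e_h}{h+1}.
$$

These laws are chosen so that their inner products take only two values. For $i\ne j$,

$$
\langle\mu_i,\mu_j\rangle=\langle\mu_i,\mu_\perp\rangle=\langle\mu_\perp,\mu_\perp\rangle=p_0:=\varepsilon^2+\frac{(1-\varepsilon)^2}{h+1}, \tag{7}
$$

while $\langle\mu_i,\mu_i\rangle=:p_1\ge p_0$.

An edge of a star of type $i$ is cut with probability at most $2(\varepsilon+\theta)$. The stars of type $\perp$ hold at most $\varepsilon n$ items, and the path has fewer than $L$ edges. So the expected cut-size is at most $(3+o(1))\varepsilon n$. Given the types, the stars are independent, so the number of cut edges inside stars has variance at most $Lt^2=o(\varepsilon^2n^2)$. By Chebyshev's inequality, $\mathcal D\in\mathcal F(b,k)$ with probability $1-o(1)$.

*Step 2: the learner locates type 1.* Let $W_i$ be the union of the stars of type $i$, so that $|W_i|=Kt$. Class $i$ occurs only in $W_i$ and in stars of type $\perp$. Hence

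$$
\mathbb E\sum_{i=1}^h|W_i\triangle D_i|\le(2\varepsilon+\theta)n.
$$

An optimal bijection $f$ satisfies $\sum_D|D\triangle f(D)|=2\operatorname{ER}(\mathcal C,\mathcal D)$. Therefore

$$
\mathbb E\sum_{i=1}^h\min_{U\in\mathcal C\cup\{\emptyset\}}|W_i\triangle U|\le(0.004+o(1))\,n.
$$

The joint law of the types and the sample is invariant under renaming the types $1,\dots,h$, so the $h$ terms have equal expectation. Since $n\le(1+\varepsilon)hKt$, each expectation is at most $Kt/200$ for large $N$. By Markov's inequality, with probability at least $0.95$,

$$
|W_1\triangle U|\le Kt/10\quad\text{for some }U\in\mathcal C. \tag{8}
$$

*Step 3: padding the input graph.* Given a graph on $N$ vertices, build a graph with loops on $L$ nodes as follows.

1. Put a loop at every input vertex.
2. Draw $Y\sim\operatorname{Bin}(N',q)$, and abort if $Y<N-K$. Since $\mathbb EY\ge2N$, this has probability $o(1)$.
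3. Add $N'-(N-K)$ new nodes, exactly $Y-(N-K)$ of which have loops.
4. Add $h-1$ disjoint cliques, each on $K$ new nodes with loops.
5. Join each remaining pair of distinct nodes, not both from the input, independently with probability $q$.
6. Identify the nodes with the stars by a uniformly random bijection.

Let $A$ be the resulting adjacency matrix. Suppose the input has a planted clique. Give that clique type $1$, the added cliques types $2,\dots,h$, and all other nodes type $\perp$.

Up to $o(1)$ in total variation, the joint law is the following. The types are distributed as in Step 1. Given the types, $A_{xy}=1$ whenever $x$ and $y$ have the same type other than $\perp$, including when $x=y$. All other entries on or above the diagonal are independent $\operatorname{Bernoulli}(q)$. This includes the diagonal entries of type $\perp$, because their loops form a uniformly random subset of binomial size $Y$.

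*Step 4: generating the sample.* Draw $m$ uniform pairs of items. Abort if the $2m$ endpoints are not distinct. Also abort if some unordered pair of stars, possibly equal, receives more than $J$ of the pairs. The probability of aborting is at most

$$
2m^2/n+L^2(2m/L^2)^{J+1}=o(1).
$$

Consider first the model of Step 1, given the types and distinct endpoints. By (7), the noise-free labels are independent. They have law $P_1=\operatorname{Bernoulli}(p_1)$ between stars of the same type other than $\perp$, and law $P_0=\operatorname{Bernoulli}(p_0)$ elsewhere.

We reproduce this law from $A$. If the stars $x,y$ receive $j\le J$ pairs, draw their $j$ labels from

$$
P_1^{\otimes j}\quad\text{if }A_{xy}=1,\qquad\qquad
\frac{P_0^{\otimes j}-qP_1^{\otimes j}}{1-q}\quad\text{if }A_{xy}=0,
$$

independently for different pairs of stars. The second expression is a probability law, because $P_0\ge\varepsilon^2P_1$ pointwise and $q=\varepsilon^{2J}$. When $A_{xy}$ is $\operatorname{Bernoulli}(q)$, the labels have law exactly $P_0^{\otimes j}$. So for a planted input, the types and the sample are jointly within $o(1)$ in total variation of the model in Step 1.

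*Step 5: the test.* Run the learner on this sample, stopping it at its polynomial time bound. For each output cluster $U$, let $X_U$ be the set of input vertices whose star has more than half of its items in $U$. Declare "planted" exactly when some $X_U$ has at least $K/2$ vertices and edge density at least $1/2$ in the input graph. An aborted run declares "not planted".

For a planted input, (8) holds with probability at least $0.95-o(1)$. Then $X_U$ differs from the clique in at most $K/5$ vertices. It has at least $4K/5$ vertices and density at least $0.64-o(1)$, so the test succeeds.

In $G(N,q)$, a fixed set of $x\ge K/2$ vertices has density at least $1/2$ with probability at most $e^{-cx^2}$. There are at most $N^x$ sets of size $x$, so with probability $1-o(1)$ no such set exists. The two error probabilities sum to at most $0.05+o(1)$, contradicting $\mathrm{PC}(q)$. ∎

### A.6 The profiles used in Section 3.1

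The resistance of an edge is the probability that it belongs to a uniform spanning tree. If $G-F$ has $j$ components, every spanning tree has at least $j-1$ edges in $F$. So $j\le w(F)+1$, which gives the upper bound in (2). For the lower bound we argue as in [1]. The weighted degrees average less than $2$, so the $\min\{n,\lfloor b/2\rfloor\}$ vertices of least weighted degree can be isolated at cost at most $b$.

In a graph of maximum degree $\Delta$, every edge has resistance in $[1/\Delta,1]$. The following estimates therefore hold for both unit and resistance weights, with constants depending on the dimension or on the degree and expansion. Let $1\le s\le n/2$.

In an expander, a set $P$ of size at most $s$ has boundary $\Omega(|P|)$, and a single vertex has boundary $O(1)$. So $\nu(s,b)+1$ has order $\min\{n,b\}+1$.

In the $d$-dimensional grid, such a set has boundary $\Omega(|P|^{1-1/d})$ [23], so $\nu(s,b)=O(bs^{1/d})$. Conversely, disjoint cubes of side $\lfloor s^{1/d}\rfloor$ cover a constant fraction of the grid, and each has boundary $O(s^{1-1/d})$. So $\nu(s,b)+s$ has order $\min\{n,bs^{1/d}\}+s$.

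Substituting these estimates in (1) gives the table. The path is the case $d=1$. In the expander example of the introduction, $b=\sqrt\rho$, and the matching lower bound $\Omega(b)$ is the one from [1].
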